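# FRACTIONAL DIGIT INTERLACING ACHIEVES THE BEST CONVERGENCE EXPONENT AMONG MEASURE-PRESERVING TRANSFORMATIONS OF SEPARATED SCRAMBLED NETS

Claude

*Autonomous unpublished manuscript*

We consider estimates of $\int_{[0,1]^s}f(\mathbf y)\,d\mathbf y$ obtained by mapping a scrambled $(t,m,D)$-net with $N$ points to $[0,1]^s$. Suppose that $f$ has square integrable mixed derivatives up to integer order $\alpha$ in each variable. Dick showed that digit interlacing with $D=\alpha s$ then gives a root mean square error (RMSE) of order $N^{-\alpha-1/2+\varepsilon}$. We ask whether another map could do this with fewer coordinates, and what the best rate is for a given $D$.

Let $\rho$ be the largest number not exceeding $D/s$ in the set $[0,\alpha-1]\cup\{\alpha-1+1/k:k\in\mathbb N\}$, and let $t$ be fixed. We introduce an interlacing with a rational factor whose RMSE is $\mathcal O(N^{-\rho-1/2+\varepsilon})$. We then prove that no measure-preserving map has a better exponent, even if it depends on $N$. The same holds for changes of variables with nonnegative weights bounded in $L_2$. The lower bound requires a separation property of the net, which Faure, Sobol' and Niederreiter points have.

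For such nets, $\alpha s$ coordinates are therefore necessary for the optimal rate. If $s\ge2$, the loss of a single coordinate lowers the best exponent from $\alpha+1/2$ to $\alpha$.

*MSC2020 subject classifications.* Primary 65C05; secondary 65D32.

*Key words and phrases.* Scrambled nets, digit interlacing, randomized quasi-Monte Carlo, lower bounds.

## 1. Introduction

In this paper we determine how much accuracy can be drawn from a scrambled net of given dimension by transforming its points. Let $\mathbf x_0,\dots,\mathbf x_{N-1}$ be a scrambled $(t,m,D)$-net in base $b$, where $N=b^m$, and let $\Phi:[0,1)^D\to[0,1]^s$ preserve Lebesgue measure. Then

$$\widehat I(f)=\frac1N\sum_{n=0}^{N-1}f(\Phi(\mathbf x_n))$$

is an unbiased estimate of the integral of $f$.

Several known methods have this form. We list their RMSE for smooth integrands, omitting logarithmic factors. Owen's scrambled net quadrature [13–15] uses $D=s$ and the identity map, and gives $N^{-3/2}$. He and Owen [9] use $D=1$ and the Hilbert curve, and obtain $N^{-1/s-1/2}$. The geometric nets of Basu and Owen [2] turn each coordinate into $k$ coordinates, so that $D=s/k$, and give $N^{-1/k-1/2}$. Dick [3] goes in the opposite direction. He merges groups of $d$ coordinates by interlacing their digits, so that $D=ds$, and obtains $N^{-\min(\alpha,d)-1/2}$ for mixed smoothness $\alpha$; see also the erratum [4] and the construction of Goda and Dick [7]. For $d=\alpha$ this is the best exponent for any randomized algorithm [12, 18].

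The additional coordinates are costly. In a fixed base, the smallest $t$ for which $(t,D)$-sequences exist grows linearly with $D$ [5], and the error bounds grow exponentially with $t$. It is therefore natural to ask whether the factor $\alpha$ in the dimension is needed, or whether it only reflects the choice of interlacing among all possible maps. We are not aware of earlier work on this question. The lower bounds in [12] do not involve $D$, and the known variance asymptotics and lower bounds for scrambled nets, such as [1, 15], concern specific maps.

The answer is given by the exponent

$$
\rho=\begin{cases}D/s,&\text{if }D\le(\alpha-1)s,\\[4pt]
\alpha-1+\dfrac1k\quad\text{with }k=\Big\lceil\dfrac{s}{D-(\alpha-1)s}\Big\rceil,&\text{if }D>(\alpha-1)s.\end{cases}\tag{1.1}
$$

In Theorem 11 we show, for $\alpha\in\mathbb N$ and fixed $t$, that an explicit map achieves an RMSE of order $N^{-\rho-1/2}(\log N)^{(D-1)/2}$. We also show that, if the net is separated (Definition 1), then for every map the worst-case RMSE is at least a constant times $N^{-\rho-1/2-\varepsilon}$ for all large $N$. The map need not act coordinatewise or on digits, and it may be tailored to $N$ and to the net.

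### 1.1. The algorithm

We call the coordinates of $\mathbf x\in[0,1)^D$ *inputs* and those of $\mathbf y\in[0,1]^s$ *outputs*. Write $x_c=\sum_l\xi_{c,l}b^{-l}$ and $y_i=\sum_l\eta_{i,l}b^{-l}$, and choose $p,q\in\mathbb N$ with $ps\le qD$.

The *fractional interlacing function* $\mathbf y=\mathcal D_{p,q}(\mathbf x)$ works in rounds. In each round we take the next $q$ digits of every input and concatenate them. We cut $s$ consecutive pieces of length $p$ from this string, append them to the $s$ outputs and discard the rest. Thus, for $a\ge0$, $1\le h\le p$ and $1\le r\le q$,

$$\eta_{i,ap+h}=\xi_{c,aq+r}\qquad\text{whenever }(i-1)p+h=(c-1)q+r.$$

No digit is used twice, so $\mathcal D_{p,q}$ preserves measure. For $q=1$, $p=d$ and $D=ds$ it is the function $\mathcal D_d$ of [3]. In the two cases of (1.1) we choose

$$(p,q)=(D,s)\qquad\text{and}\qquad(p,q)=((\alpha-1)k+1,\,k),\tag{1.2}$$

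respectively. In both cases $p/q=\rho$, $ps\le qD$ and $p\le(\alpha-1)q+1$.

### 1.2. Examples

**Example 1.** Let $\alpha=2$, $s=2$ and $D=3$. Then $(p,q)=(3,2)$ and

$$y_1=0.\,\xi_{1,1}\xi_{1,2}\xi_{2,1}\;\xi_{1,3}\xi_{1,4}\xi_{2,3}\ldots,\qquad y_2=0.\,\xi_{2,2}\xi_{3,1}\xi_{3,2}\;\xi_{2,4}\xi_{3,3}\xi_{3,4}\ldots.$$

The two outputs share the second input, and the RMSE is $\mathcal O(N^{-2}\log N)$. For $\alpha=2$ and general $s$, one additional coordinate ($D=s+1$) gives $N^{-3/2-1/s+\varepsilon}$. This is the rate which Owen [17] obtains with $2^s$ locally antithetic copies of each point.

**Example 2.** Let $\alpha=2$ and $s=5$. The row marked "earlier" shows what the constructions of [2, 3, 9, 15] give in place of $\rho$ if one discards inputs or adds dummy outputs.

| $D$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| earlier | 1/5 | 1/3 | 1/2 | 1/2 | 1 | 1 | 1 | 1 | 1 | 2 |
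| $\rho$ | 1/5 | 2/5 | 3/5 | 4/5 | 1 | 6/5 | 4/3 | 3/2 | 3/2 | 2 |

For separated nets, the ninth coordinate adds nothing to the best exponent, while the tenth adds $1/2$. In general, $\rho$ exceeds the earlier value whenever $\alpha\ge2$, $D<\alpha s$ and neither of $D$ and $s$ divides the other.

Section 2 collects the background. Both bounds are proved in Section 3, and their scope is discussed in Section 4. A combinatorial lemma, which is the source of the ceiling in (1.1), is proved in Appendix A. An inequality for mixed differences is proved in Appendix B.

## 2. Background and notation

Throughout, $b\ge2$ and $s,D,\alpha\ge1$ are integers, $[n]=\{1,\dots,n\}$, and $|\mathbf l|$ is the sum of the components of a nonnegative vector $\mathbf l$. The indices $c\in[D]$ and $i\in[s]$ refer to inputs and outputs. The constant $C$ may change from line to line and never depends on $m$. We ignore the null set of digit sequences that are eventually equal to $b-1$. Smoothness is measured by

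$$\|f\|_\alpha^2=\sum_{\mathbf n\in\{0,\dots,\alpha\}^s}\|\partial^{\mathbf n}f\|_{L_2([0,1]^s)}^2.$$

Functions for which this norm is finite are taken to be continuous.

### 2.1. Nets

An elementary interval is a box $\prod_c[a_cb^{-l_c},(a_c+1)b^{-l_c})\subseteq[0,1)^D$ with nonnegative integers $a_c$ and $l_c$.

**Definition 1.** Let $0\le t\le m$. A collection of $b^m$ points in $[0,1)^D$ is a $(t,m,D)$-*net* in base $b$ if every elementary interval of volume $b^{t-m}$ contains $b^t$ of them. We call it *separated* if, in addition, every elementary interval of volume $b^{-t-m}$ contains at most one of them.

Levin [10] uses a condition of this kind, under the name admissibility, to prove lower bounds on the discrepancy. We verify it for the usual nets.

**Proposition 2.** *Every $(0,m,D)$-net, and hence every Faure net, is separated. For $m\ge t$, so are the first $b^m$ points of a Sobol' or Niederreiter sequence, where $t=\sum_c(e_c-1)$ and $e_1,\dots,e_D$ are the degrees of the defining polynomials.*

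*Proof.* The first claim is immediate. For the second, let $P_1,\dots,P_D\in\mathbb F_b[x]$ be the defining polynomials, which are pairwise coprime. Identify a proper fraction with its sequence of Laurent coefficients at infinity. By construction [5, Chapter 8], the first $je_c$ rows of the $c$th generating matrix span the proper fractions with denominator $P_c^j$.

Let $|\mathbf l|=m+t$, and take the first $l_c$ rows of the $c$th matrix for every $c$. By partial fractions, their span contains all proper fractions with denominator $\prod_cP_c^{\lfloor l_c/e_c\rfloor}$. This polynomial has degree at least $m$, so the first $m$ Laurent coefficients of such a fraction can be prescribed. Hence these rows, restricted to the first $m$ columns, have rank $m$. The corresponding digits of a point therefore determine its index. $\square$

### 2.2. Scrambling and gain coefficients

We use Owen's scrambling [13]. Each digit of each coordinate undergoes a uniform random permutation, chosen independently for every coordinate and every string of preceding digits. Let $\mathbf x_0,\dots,\mathbf x_{N-1}$ be the scrambled version of a net $\mathbf a_0,\dots,\mathbf a_{N-1}$.

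For a set $\beta$ of digit positions, let $M_\beta$ be the operator on $L_2([0,1)^D)$ which averages over those digits. These operators are commuting orthogonal projections. Let $E_{c,l}$ average over all digits of $x_c$ after the $l$th, put $E_{c,-1}=0$, and set

$$\sigma_{\mathbf l}(g)=\Big\|\prod_{c=1}^D(E_{c,l_c}-E_{c,l_c-1})g\Big\|_2,\qquad\mathbf l\in\mathbb N_0^D.$$

Then $\|g\|_2^2=\sum_{\mathbf l}\sigma_{\mathbf l}^2(g)$. Let $\chi_l(a,a')$ be $1$ if the first $l$ digits of $a$ and $a'$ agree, and $0$ otherwise. Owen [14] proved that, for $g\in L_2$,

$$\operatorname{Var}\Big[\frac1N\sum_ng(\mathbf x_n)\Big]=\sum_{\mathbf l\ne\mathbf0}\Gamma_{\mathbf l}\,\sigma_{\mathbf l}^2(g),\tag{2.1}$$

with the nonnegative gain coefficients

$$\Gamma_{\mathbf l}=\frac1{N^2}\sum_{n,n'}\prod_{c:\,l_c>0}\frac{b\,\chi_{l_c}(a_{n,c},a_{n',c})-\chi_{l_c-1}(a_{n,c},a_{n',c})}{b-1}.$$

**Proposition 3.** *For a $(t,m,D)$-net and $\mathbf l\neq\mathbf 0$ the following hold.*

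1. *$\Gamma_{\mathbf l}=0$ if $|\mathbf l|\le m-t$, and always $\Gamma_{\mathbf l}\le3^Db^{t-m}$.*
2. *If the net is separated and $\sum_c\max(l_c-1,0)\ge m+t$, then $\Gamma_{\mathbf l}=1/N$.*

Part 1 is due to Owen [14, 16], with $((b+1)/(b-1))^D$ in place of $3^D$. In part 2, the terms with $n=n'$ equal $1$. A nonzero term with $n\ne n'$ would place two points in an elementary interval of volume at most $b^{-m-t}$.

### 2.3. Changes of variables

Our lower bound also allows weights, such as those produced by importance sampling or by a periodizing substitution.

**Definition 4.** A *change of variables* is a pair of Borel maps $\Phi:[0,1)^D\to[0,1]^s$ and $w:[0,1)^D\to[0,\infty)$, with $w\in L_2$, such that $\int_{\Phi^{-1}(G)}w(\mathbf x)\,d\mathbf x=\operatorname{Vol}(G)$ for all Borel sets $G\subseteq[0,1]^s$. The associated estimator and its worst-case RMSE are

$$\widehat I(f)=\frac1N\sum_{n=0}^{N-1}w(\mathbf x_n)f(\Phi(\mathbf x_n)),\qquad\operatorname{err}=\sup_{\|f\|_\alpha\le1}\operatorname{Var}[\widehat I(f)]^{1/2}.$$

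The estimator is unbiased. Measure-preserving maps are the case $w=1$.

### 2.4. Grids

A *grid* is a finite product $V=\prod_{\beta\in\mathcal B}V_\beta$ of finite sets, called its sides. An *edge in direction* $\beta$ is a pair of points of $V$ which differ only in component $\beta$. For $A\subseteq\mathcal B$, an $A$-*cube* $Q$ is a subgrid whose sides have two elements for $\beta\in A$ and one element otherwise. It is *full* if $A=\mathcal B$. We write $\Delta_QF$ for the alternating sum of a function $F$ over the vertices of $Q$, with an overall sign fixed arbitrarily.

**Proposition 5.** *Given a finite set $\mathcal B$ and $K,H\in\mathbb N$, there is an $L$ with the following property. Whenever the edges of $[L]^{\mathcal B}$ are colored with $H$ colors, there is a subgrid with all sides of size $K$ in which the color of an edge depends only on its direction.*

This is the product Ramsey theorem [8, Section 5.1], applied once for each direction.

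## 3. Variance of the estimator

### 3.1. A bound for fractional interlacing

As in [3, 4], we compare $\sigma_{\mathbf l}$ with finite differences of $f$.

**Lemma 6.** *Let $ps\le qD$ and $p\le(\alpha-1)q+1$. Then, for $\mathbf l\ne\mathbf0$,*

$$\sigma_{\mathbf l}(f\circ\mathcal D_{p,q})\le C\,b^{-|\mathbf l|p/q}\,\|f\|_\alpha,$$

*where $C$ depends only on $b$, $D$ and $p$.*

*Proof.* Let $g=f\circ\mathcal D_{p,q}$ and $U=\{c:l_c>0\}$. For $c\in U$, let $M_c$ average over the single digit $\xi_{c,l_c}$. Since $E_{c,l_c}-E_{c,l_c-1}=E_{c,l_c}(1-M_c)$, we have

$$\sigma_{\mathbf l}(g)\le\Big\|\prod_{c\in U}(1-M_c)g\Big\|_2.$$

The right-hand side vanishes if one of these digits is discarded. Otherwise $\xi_{c,l_c}$ becomes digit $v_c$ of some output $i(c)$, where $v_c>l_cp/q-p$. Changing it translates $\mathbf y=\mathcal D_{p,q}(\mathbf x)$ by $\tau_cb^{-v_c}$ in direction $i(c)$, for an integer $\tau_c$ with $|\tau_c|<b$.

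For $\boldsymbol\tau=(\tau_c)_{c\in U}$, let $\Delta_{\boldsymbol\tau}f(\mathbf y)$ be the iterated difference of $f$ with these increments. Set it to zero if one of its evaluation points is outside $[0,1]^s$. Then

$$\Big|\prod_{c\in U}(1-M_c)g(\mathbf x)\Big|\le\sum_{\boldsymbol\tau}|\Delta_{\boldsymbol\tau}f(\mathbf y)|.$$

Let $n_i$ be the number of $c\in U$ with $i(c)=i$. Write each difference as the integral of a derivative and apply Minkowski's inequality. This gives

$$\|\Delta_{\boldsymbol\tau}f\|_2\le\|\partial^{\mathbf n}f\|_2\prod_{c\in U}|\tau_c|b^{-v_c}.$$

A piece of length $p$ meets at most $1+\lceil(p-1)/q\rceil\le\alpha$ of the strings of length $q$, and these belong to the same inputs in every round. Hence $n_i\le\alpha$. Since $\mathcal D_{p,q}$ preserves measure, summation over the at most $(2b)^D$ values of $\boldsymbol\tau$ completes the proof. $\square$

### 3.2. Sampling an arbitrary map on a grid

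Fix a separated $(t,m,D)$-net with $m\ge1$, and a change of variables with $\|w\|_2\le W$. Since $\Phi$ is only measurable, we study it on a finite random set of points.

Let $R,L\in\mathbb N$, $u=\lceil(m+t)/R\rceil$ and $\mathcal B=[D]\times\{0,\dots,R\}$. For $r<R$, the *block* $(c,r)$ consists of the digits $ru+1,\dots,(r+1)u$ of $x_c$. The block $(c,R)$ consists of all later digits. A set of blocks is called *deep* if it has the form

$$A=\{(c,r_c):c\in U\}\qquad\text{with }U\subseteq[D]\text{ and }\sum_{c\in U}r_c\ge R.$$

For every block, draw $L$ uniformly random fillings of its digits, all independently. For $\mathbf v\in[L]^{\mathcal B}$, let $X(\mathbf v)\in[0,1)^D$ be the point whose block $\beta$ holds filling number $v_\beta$. Put $Y(\mathbf v)=\Phi(X(\mathbf v))$ and $w(\mathbf v)=w(X(\mathbf v))$.

**Lemma 7.** *If $A$ is deep and $Q$ is an $A$-cube of $[L]^{\mathcal B}$, then*

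$$\mathbb E\,|\Delta_Q(w\,f(Y))|^2\le2^DN\operatorname{err}^2\,\|f\|_\alpha^2.$$

*Proof.* Let $g=w\cdot(f\circ\Phi)$ and $g_A=\prod_{\beta\in A}(1-M_\beta)g$. The difference $g-g_A$ is a sum of functions each of which ignores some block in $A$, so $\Delta_Qg(X)=\Delta_Qg_A(X)$. Since $M_\beta g_A=0$ for $\beta\in A$, the values of $g_A(X)$ at distinct vertices of $Q$ are orthogonal. The left-hand side of the assertion therefore equals $2^{|A|}\|g_A\|_2^2$.

We have $\sigma_{\mathbf l}(g_A)\le\sigma_{\mathbf l}(g)$. Moreover, $\sigma_{\mathbf l}(g_A)=0$ unless $l_c>r_cu$ for all $c\in U$. For such $\mathbf l$ we have $\sum_c\max(l_c-1,0)\ge Ru\ge m+t$, so $\Gamma_{\mathbf l}=1/N$ by Proposition 3. Now (2.1) gives $\|g_A\|_2^2\le N\operatorname{Var}[\widehat I(f)]$. $\square$

**Lemma 8.** *Let $R,L,J\in\mathbb N$. There are $m_0$, $\kappa\in(0,1]$ and $\Lambda>0$, depending only on $b,s,D,\alpha,W,R,L,J$, with the following property. For $m\ge m_0$ there are a realization of the fillings and functions $z_{\mathbf h}:[L]^{\mathcal B}\to[-1,1]$, $\mathbf h\in\{0,\dots,J\}^s$, such that:*

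(a) *$w(\mathbf v)\ge1/2$ for all $\mathbf v$.*

(b) *Suppose that $\mathbf v$ and $\mathbf v'$ agree in exactly $n$ components, none of the form $(c,R)$, and that $\mathbf j\in\{0,\dots,J\}^s$ has $|\mathbf j|>n$. Then $|Y_i(\mathbf v)-Y_i(\mathbf v')|>|\mathcal B|\,b^{-uj_i}$ for some $i$.*

(c) *For all $\mathbf v,\mathbf v',\mathbf h$ and $i$,*
$$|z_{\mathbf h}(\mathbf v)-z_{\mathbf h}(\mathbf v')|\ge\kappa\min\big(1,\,b^{uh_i}|Y_i(\mathbf v)-Y_i(\mathbf v')|\big).$$

(d) *For all $\mathbf h$, all $\nu\in\{0,\dots,D\}$ and all $A$-cubes $Q$ with $A$ deep,*
$$|\Delta_Q(wz_{\mathbf h}^\nu)|\le\Lambda N^{1/2}\operatorname{err}\;b^{\alpha u|\mathbf h|}.$$

*Proof.* Let $\theta_0$ be uniform on $[0,2\pi]$ and $\theta_1,\dots,\theta_s$ uniform on $[0,1]$, independent of each other and of the fillings. Put

$$f_{\mathbf h}(\mathbf y)=\cos\Big(\theta_0+\sum_i\theta_ib^{uh_i}y_i\Big),\qquad z_{\mathbf h}(\mathbf v)=f_{\mathbf h}(Y(\mathbf v)).$$

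The number of conditions in (a)–(d) does not depend on $m$. We show that they hold together with positive probability.

Let $S=\{\mathbf x:w(\mathbf x)\ge1/2\}$. Since $\int w=1$, we have $\int_Sw\ge1/2$, so $\operatorname{Vol}(S)\ge(2W)^{-2}$ by the Cauchy–Schwarz inequality. Jensen's inequality, applied to one block at a time, gives

$$\mathbb E\prod_{\mathbf v}1_S(X(\mathbf v))\ge\operatorname{Vol}(S)^{L^{|\mathcal B|}}\ge(2W)^{-2L^{|\mathcal B|}}=:\pi_0.$$

Thus (a) has probability at least $\pi_0$.

Consider one of the conditions in (b). Given $X(\mathbf v)$, the point $X(\mathbf v')$ is uniform on a set of volume $b^{-nu}$. Also $\operatorname{Vol}(S\cap\Phi^{-1}(G))\le2\operatorname{Vol}(G)$ for every Borel set $G$. Hence the probability that (a) holds and this condition fails is at most

$$2\,b^{nu}(2|\mathcal B|)^sb^{-u|\mathbf j|}\le2(2|\mathcal B|)^sb^{-u}.$$

Since $u\ge m/R$, we can choose $m_0$ so that these probabilities sum to at most $\pi_0/4$.

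For (c), note that if $T$ is uniform on an interval of length $\ell$ and $0<\delta\le1$, then

$$\mathbb P(|\sin T|<\delta)\le\delta(1+2\pi/\ell).$$

Indeed, the event is covered by at most $\ell/\pi+2$ intervals of length $\pi\delta$. Fix the fillings and let $\mu=b^{uh_i}|Y_i(\mathbf v)-Y_i(\mathbf v')|$, which we may assume positive. The left-hand side in (c) equals $2|\sin T||\sin T'|$, where $T$ and $T'$ are half the sum and half the difference of the two arguments of the cosine. As a function of $\theta_0$, $T$ is uniform on an interval of length $2\pi$. As a function of $\theta_i$, $T'$ is uniform on an interval of length $\mu/2$. Hence $|\sin T|\ge\sqrt\kappa$ and $|\sin T'|\ge\sqrt\kappa\min(1,\mu)$, except with probability at most $(3+4\pi)\sqrt\kappa$. For small $\kappa$, (c) therefore fails with probability at most $\pi_0/4$.

Finally, $\|f_{\mathbf h}^\nu\|_\alpha\le Cb^{\alpha u|\mathbf h|}$ for all $\theta_0,\dots,\theta_s$. By Lemma 7 and Markov's inequality, (d) fails with probability at most $\pi_0/4$ if $\Lambda$ is large. So all the conditions hold with probability at least $\pi_0/4$. $\square$

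### 3.3. Assigning inputs to outputs

We first indicate the role of the next two lemmas. Suppose that each block of a deep set is assigned to an output $i$ which it moves by at least $b^{-uj_i}$, and that output $i$ receives $n_i$ blocks. A polynomial in $y_i$ should detect these movements with a mixed difference of size $b^{-un_ij_i}$. A normalized oscillation of frequency $b^{uj_i}$ should detect them with size $b^{-u\alpha j_i}$. We therefore want an assignment for which $\sum_ij_i\min(\alpha,n_i)$ is small.

**Lemma 9.** *Let $J\in\mathbb N$ and $\Sigma=\{\mathbf j\in\mathbb N_0^s:|\mathbf j|=J\}$. Let $\lambda_1,\dots,\lambda_D:\Sigma\to[s]$ be such that $\lambda_c(\mathbf j)=i$ implies $j_i>0$. Then there are $\mathbf j^1,\dots,\mathbf j^D\in\Sigma$, any two of which differ by at most $1$ in each component, such that*

$$\sum_{i=1}^s\bar\jmath_i\min(\alpha,n_i)\le\rho\,(J+s),$$

*where $\bar\jmath_i=\max_cj_i^c$ and $n_i=|\{c:\lambda_c(\mathbf j^c)=i\}|$.*

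The proof is in Appendix A. For a general map, the movements caused by different blocks do not simply add, so cancellation in the mixed difference has to be excluded as well.

**Lemma 10.** *For every $d\in\mathbb N$ there are $K$ and $C$ with the following property. Let $V=V_1\times\dots\times V_d$ have sides of size at least $K$, and let $w:V\to\mathbb R$ and $z:V\to[-1,1]$. Suppose that, for $c\in[d]$, every edge $\{\mathbf v,\mathbf v'\}$ in direction $c$ satisfies $|z(\mathbf v)-z(\mathbf v')|\ge\delta_c>0$. Then*

$$\delta_1\cdots\delta_d\,\min_V|w|\le C\max_{0\le\nu\le d}\ \max_{Q\text{ full}}|\Delta_Q(wz^\nu)|.$$

The proof uses semialgebraic geometry and is given in Appendix B.

### 3.4. Convergence rate

Lemma 6 gives the upper bound in our main result, and Lemmas 8–10 give the lower bound.

**Theorem 11.** *Let $b\ge2$ and $s,D,\alpha\ge1$ be integers, let $N=b^m$, and let $\rho$ be given by (1.1).*

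(i) *Let $w=1$ and $\Phi=\mathcal D_{p,q}$ with $(p,q)$ as in (1.2). For every scrambled $(t,m,D)$-net in base $b$,*

$$\operatorname{err}\le C\,\frac{(m-t+1)^{(D-1)/2}}{b^{(\rho+1/2)(m-t)}},$$

*where $C$ depends only on $b,s,D,\alpha$.*

(ii) *Let $t\in\mathbb N_0$, $W\ge1$ and $\varepsilon>0$. There are $C$ and $m_0$, depending only on $b,s,D,\alpha,t,W,\varepsilon$, with the following property. For every $m\ge m_0$, every separated $(t,m,D)$-net in base $b$ and every change of variables with $\|w\|_2\le W$, the scrambled net estimator satisfies*

$$\operatorname{err}\ge C^{-1}N^{-\rho-1/2-\varepsilon}.$$

*Proof.* (i) By (2.1), Proposition 3 and Lemma 6,

$$\operatorname{Var}[\widehat I(f)]\le C\|f\|_\alpha^2\,b^{t-m}\sum_{l>m-t}(l+1)^{D-1}b^{-2\rho l}\le C\|f\|_\alpha^2\,\frac{(m-t+1)^{D-1}}{b^{(2\rho+1)(m-t)}}.$$

(ii) Choose an integer $R\ge\rho(D+2s)/\varepsilon$ and put $J=R+D+s$. Take $K\ge2$ large enough for Lemma 10 for all $d\le D$, and take $L$ from Proposition 5 with $H=2^{s(J+1)}$. For $m\ge m_0$, fix a realization as in Lemma 8.

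Color each edge $\{\mathbf v,\mathbf v'\}$ of $[L]^{\mathcal B}$ by the set of pairs $(i,j)\in[s]\times\{0,\dots,J\}$ for which

$$|Y_i(\mathbf v)-Y_i(\mathbf v')|>b^{-uj}.\tag{3.1}$$

Let $V$ be a subgrid given by Proposition 5. We say that a block $\beta$ *moves output $i$ at depth $j$* if (3.1) holds for one, and hence for every, edge of $V$ in direction $\beta$. This requires $j\ge1$, and it remains true if $j$ is increased.

For $\mathbf j\in\{0,\dots,J\}^s$, let $r_c(\mathbf j)$ be the largest $r$ such that $(c,r)$ moves some output $i$ at depth $j_i$. Put $r_c(\mathbf j)=0$ if there is no such $r$. The function $r_c$ is nondecreasing in each component of $\mathbf j$. We claim that

$$|\mathbf j|\ge R+D\quad\Longrightarrow\quad\sum_cr_c(\mathbf j)\ge R.\tag{3.2}$$

Suppose that the sum is less than $R$. Choose $\mathbf v,\mathbf v'\in V$ which agree exactly in the components $(c,r)$ with $r\le r_c(\mathbf j)$. There are at most $R-1+D<|\mathbf j|$ such components, and none has $r=R$. The two points are joined by at most $|\mathcal B|$ edges of $V$ in the other directions. Each of these edges changes every $Y_i$ by at most $b^{-uj_i}$. This contradicts Lemma 8(b) and proves (3.2).

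For $\mathbf j\in\Sigma$ we now define labels. If $r_c(\mathbf j)>0$, let $\lambda_c(\mathbf j)$ be an output $i$ which $(c,r_c(\mathbf j))$ moves at depth $j_i$. Otherwise let it be any $i$ with $j_i>0$. Lemma 9 applies and yields $\mathbf j^c$, $\bar\jmath_i$ and $n_i$. Put $r_c=r_c(\mathbf j^c)$ and $i(c)=\lambda_c(\mathbf j^c)$.

The componentwise minimum of $\mathbf j^1,\dots,\mathbf j^D$ has sum at least $J-s=R+D$. By (3.2) and monotonicity, the set

$$A=\{(c,r_c):r_c>0\}$$

is deep. Let $h_i=\bar\jmath_i$ if $n_i>\alpha$, and $h_i=0$ otherwise. By (3.1) and Lemma 8(c), every edge of $V$ in direction $(c,r_c)\in A$ changes $z_{\mathbf h}$ by at least

$$\delta_c=\kappa\,b^{-u(\bar\jmath_{i(c)}-h_{i(c)})}.$$

Fix the components outside $A$ and apply Lemma 10 to the resulting subgrid of $V$. With Lemma 8(a) and (d), we obtain

$$\tfrac12\,\kappa^D\,b^{-u\sum_in_i(\bar\jmath_i-h_i)}\le C\Lambda N^{1/2}\operatorname{err}\;b^{\alpha u|\mathbf h|}.$$

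By the choice of $\mathbf h$, we have $n_i(\bar\jmath_i-h_i)+\alpha h_i=\bar\jmath_i\min(\alpha,n_i)$. Lemma 9 therefore gives

$$N^{1/2}\operatorname{err}\ge C^{-1}b^{-u\rho(R+D+2s)}.$$

Since $u\le(m+t)/R+1$ and $\rho(D+2s)/R\le\varepsilon$, the right-hand side is at least a constant times $N^{-\rho-\varepsilon}$. $\square$

The same question can be asked for isotropic smoothness $r$. There the optimal exponent $r/s+1/2$ needs only $r$ coordinates, whatever the value of $s$.

**Corollary 12.** *Let $r\in\mathbb N$, and define $\operatorname{err}$ with the norm $(\sum_{|\mathbf n|\le r}\|\partial^{\mathbf n}f\|_2^2)^{1/2}$ in place of $\|f\|_\alpha$. Then both parts of Theorem 11 hold with $(p,q)=(\min(r,D),s)$ and $\rho=\min(r,D)/s$, the constants depending on $r$ instead of $\alpha$.*

*Proof.* The map $\mathcal D_{p,s}$ reads only the first $p$ inputs. The derivatives in the proof of Lemma 6 thus satisfy $|\mathbf n|\le p\le r$, and (i) follows as before. For $D\le r$, part (ii) follows from Theorem 11(ii) with $\alpha=r+1$, because $\|\cdot\|_{r+1}$ dominates the present norm. For $D>r$, it follows from the lower bound of order $N^{-r/s-1/2}$ which holds for all randomized algorithms [12]. $\square$

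## 4. Discussion

By (1.1), $\rho=\alpha$ if and only if $D\ge\alpha s$. For separated nets with fixed $t$, the algorithm of [3] therefore uses the smallest dimension in which any measure-preserving map reaches the optimal exponent. For $(\alpha-1/2)s\le D<\alpha s$, the best exponent of the RMSE is $\alpha$, which deterministic rules already attain. The scrambling enters our proofs only through (2.1), so the results hold for every randomization with the same variance.

Separation cannot simply be omitted from Theorem 11(ii). Let $b=2$ and $s=D=1$, and take the points $n2^{1-m}$ and $n2^{1-m}+2^{-3m}$ for $0\le n<2^{m-1}$. They form a $(1,m,1)$-net. After scrambling, the points of each pair share $3m-1$ digits and differ in the next one. Let $\Phi$ complement the digits $m,\dots,3m-1$ when digit $3m$ equals $1$. This map preserves measure. Up to an error $\mathcal O(N^{-3})$, it sends each pair to two mirror images in an interval of length $2^{1-m}$. The result is local antithetic sampling, whose RMSE for $\alpha=2$ is $\mathcal O(N^{-5/2})$, although $\rho=1$.

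The lower bound also does not cover rules which evaluate $f$ several times per net point, such as that of [17], or nonlinear estimators such as medians of replicates. Its constants come from Ramsey's theorem, so it is an asymptotic statement only. We do not know whether the factor $N^{-\varepsilon}$ can be replaced by a power of $\log N$ in all cases, nor what replaces (1.1) when $\alpha$ is not an integer.

## APPENDIX A: PROOF OF LEMMA 9

We first round a fractional assignment of inputs to outputs.

**Lemma 13.** *Let $(\mu_{ic})$ be a nonnegative $s\times D$ matrix with column sums $1$ and row sums $D/s$. There is a random map $c\mapsto i(c)$ with $\mu_{i(c),c}>0$ for all $c$, such that the numbers $n_i=|\{c:i(c)=i\}|$ satisfy $\mathbb E\min(\alpha,n_i)\le\rho$ for all $i$.*

*Proof.* If $D\le(\alpha-1)s$, choose $i(c)=i$ with probability $\mu_{ic}$. Then $\mathbb En_i=D/s=\rho$.

Now let $D>(\alpha-1)s$, and let $k$ be as in (1.1). Then $(k-1)(D/s-\alpha+1)<1$, so

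$$\lfloor(k-1)D/s\rfloor=(k-1)(\alpha-1).\tag{A.1}$$

Consider the bipartite graph whose edges are the pairs $(i,c)$ with $\mu_{ic}>0$. If it has a cycle, alternately increase and decrease the entries along the cycle by the same amount until one of them vanishes. This preserves the row and column sums. We may therefore assume that the graph is a forest.

On its edges put $m_{ic}=\lfloor(k-1)\mu_{ic}\rfloor+1\in[k]$. At an input these integers sum to more than $k-1$, hence to at least $k$. At an output, (A.1) shows that any $\alpha$ or fewer of them sum to at most

$$(k-1)(\alpha-1)+\alpha=k\rho.\tag{A.2}$$

We choose sets $T_{ic}\subseteq[k]$ with $|T_{ic}|=m_{ic}$ such that the sets at each input cover $[k]$ and the sets at each output are nested. To do so, root each tree and visit its vertices from the root outward. When a vertex is visited, at most one of its sets has been chosen. At an output, that set extends to a nested family with the prescribed sizes. At an input, the remaining sets are large enough in total to cover its complement.

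Draw $\tau$ uniformly from $[k]$, and choose each $i(c)$ so that $\tau\in T_{i(c),c}$. Since the sets at output $i$ are nested, $\min(\alpha,n_i)$ is at most the number of sets containing $\tau$ among the $\alpha$ largest of them (or among all, if there are fewer). By (A.2), the expectation of this number is at most $\rho$. $\square$

The fractional assignment comes from averaging the labelings. This device goes back to Gale [6], and Meunier and Su [11] use weighted bipartite graphs of the same kind in their work on fair division. We need the fact that a continuous map of a simplex to itself which sends every face into itself is surjective [11, Lemma 2.6].

*Proof of Lemma 9.* Let $\overline\Sigma$ be the convex hull of $\Sigma$. Give it the standard (Kuhn) triangulation with vertex set $\Sigma$, in which two vertices of one simplex differ by at most $1$ in each component.

For $\mathbf j\in\Sigma$, let $\mu_{ic}(\mathbf j)$ be $1$ if $\lambda_c(\mathbf j)=i$, and $0$ otherwise. Extend $\mu_{ic}$ affinely over each simplex. The map

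$$\mathbf j\longmapsto\Big(\frac JD\sum_{c=1}^D\mu_{ic}(\mathbf j)\Big)_{i\in[s]}$$

sends $\overline\Sigma$ continuously into itself. It sends each face into itself, because $j_i=0$ implies $\mu_{ic}(\mathbf j)=0$. Hence some $\mathbf j^*$ is mapped to the barycenter, and the matrix $(\mu_{ic}(\mathbf j^*))$ satisfies the assumptions of Lemma 13.

Take a simplex of the triangulation containing $\mathbf j^*$, and let $\omega_i$ be the largest $i$th component of its vertices. Then $\sum_i\omega_i\le J+s$. By Lemma 13 there is a map $c\mapsto i(c)$ with $\mu_{i(c),c}(\mathbf j^*)>0$ and

$$\sum_i\omega_i\min(\alpha,n_i)\le\rho\,(J+s).$$

Since $\mu_{i(c),c}(\mathbf j^*)>0$, some vertex $\mathbf j^c$ of this simplex has $\lambda_c(\mathbf j^c)=i(c)$. These vertices satisfy $\bar\jmath_i\le\omega_i$, which proves the lemma. $\square$

## APPENDIX B: PROOF OF LEMMA 10

We replace the differences by derivatives, one direction at a time. The following lemma performs one such step. Its proof bounds variations along semialgebraic curves, in the manner of Yomdin's quantitative Sard theorem [20].

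**Lemma 14.** *For $a,a',P\in\mathbb N$ there is a $K$ with the following property. Let $F:\mathbb R^a\to\mathbb R^{a'}$ be a polynomial map of degree at most $P$, let $I\subseteq[a]$, and let $\delta,\eta>0$. Suppose that $G^1,\dots,G^K\in\mathbb R^a$ satisfy*

$$\|F(G^k)-F(G^1)\|_\infty\le\eta\quad\text{for all }k,\qquad|G_j^k-G_j^{k'}|\ge\delta\quad\text{for }j\in I,\ k\ne k'.$$

*Then there are $k\in[K]$ and $H\in\mathbb R^a$ such that*

$$|H_j|\ge\delta\quad\text{for all }j\in I,\qquad\|F'(G^k)H\|_\infty\le6a^2a'\eta.$$

*Proof.* For $j\in I$, let $Z_j$ be the set of all $G$ such that $\|F(G)-F(G^1)\|_\infty\le\eta$ and

$$\|F'(G)H\|_\infty\ge3a'\eta/\delta\qquad\text{for every }H\text{ with }H_j=1.$$

By the Tarski–Seidenberg theorem, $Z_j$ belongs to a semialgebraic family with parameters $G^1$, $\delta$, $\eta$ and the coefficients of $F$. So does its projection $T_j\subseteq\mathbb R$ to the $j$th coordinate.

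We use three standard facts about such families [19, Chapters 3, 6 and 7]. First, by definable choice there is a map $\gamma:T_j\to Z_j$ with $\gamma_j(\tau)=\tau$ which is semialgebraic jointly in $\tau$ and the parameters. Second, by the $C^1$ monotonicity theorem, $T_j$ is a finite union of points and open intervals such that, on each interval, $\gamma$ is $C^1$ and every component of $F\circ\gamma$ is monotone. Third, by uniform finiteness, the number of pieces can be bounded by some $M$ which depends only on $a,a',P$.

Consider one of these intervals, and let $\ell$ be its length. Since $\gamma_j'=1$, we have $\|(F\circ\gamma)'\|_\infty\ge3a'\eta/\delta$ on it. Each of the $a'$ monotone components of $F\circ\gamma$ varies by at most $2\eta$. Integration gives $3a'\eta\ell/\delta\le2a'\eta$, so $\ell<\delta$. Consequently, at most $M$ of the points $G^k$ lie in $Z_j$.

Let $K=aM+1$. Then some $G^k$ lies in none of the sets $Z_j$. For each $j\in I$ there is thus a vector $H^j$ with

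$$H_j^j=1,\qquad\|F'(G^k)H^j\|_\infty<3a'\eta/\delta.$$

Put $H=2a\delta\sum_{j\in I}\theta_jH^j$, where the $\theta_j$ are independent and uniform on $[-1,1]$. The required bound on $F'(G^k)H$ always holds. Conditioning on all variables except $\theta_j$ shows that $\mathbb P(|H_j|<\delta)\le1/(2a)$. Hence some choice of the $\theta_j$ gives $|H_j|\ge\delta$ for all $j\in I$. $\square$

*Proof of Lemma 10.* We pass to a subgrid with $|V_r|=K_r$, where $K_r\ge2$ is specified below in terms of $d$ and $K_1,\dots,K_{r-1}$. The number $K$ in the lemma is $\max_rK_r$. Let $\eta>0$ be any upper bound for the numbers $|\Delta_Q(wz^\nu)|$.

For $0\le r\le d$, let $\mathcal R_r$ be the commutative real algebra generated by $\epsilon_{r+1},\dots,\epsilon_d$ with the relations $\epsilon_c^2=0$. Thus $\mathcal R_d=\mathbb R$. For $x\in\mathcal R_r$, let $\langle x\rangle_r$ be the coefficient of $\epsilon_{r+1}\cdots\epsilon_d$. We construct, for $r=d,d-1,\dots,0$, functions

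$$w_r,z_r:V_1\times\dots\times V_r\to\mathcal R_r$$

with the following properties.

1. Their constant terms are the restrictions of $w$ and $z$ to a slice of $V$ on which the last $d-r$ components are fixed.
2. For $c>r$, the coefficient of $\epsilon_c$ in $z_r$ has absolute value at least $\delta_c$ at every point.
3. $|\langle\Delta_Q(w_rz_r^\nu)\rangle_r|\le C_r\eta$ for $0\le\nu\le d$ and all full cubes $Q$ of $V_1\times\dots\times V_r$, where $C_r$ depends only on $d$ and $r$.

For $r=0$ the domain is a single point, and $\Delta_Q$ means evaluation at that point. We start with $w_d=w$, $z_d=z$ and $C_d=1$.

Suppose that $w_r$ and $z_r$ are given, where $r\ge1$. Identify a pair of functions $(\tilde w,\tilde z)$ from $V_1\times\dots\times V_{r-1}$ to $\mathcal R_r$ with the vector $G\in\mathbb R^a$ of all their coefficients. Let $F(G)$ list the numbers $\langle\Delta_{Q'}(\tilde w\tilde z^\nu)\rangle_r$, for $0\le\nu\le d$ and all full cubes $Q'$ of this smaller grid. Then $F$ is a polynomial map of degree at most $d+1$. Its numbers of variables and components depend only on $d,r$ and $K_1,\dots,K_{r-1}$. Let $K_r$ be the corresponding number from Lemma 14.

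For $k\in V_r$, let $G^k$ be the restriction of $(w_r,z_r)$ to $v_r=k$. Let $I$ be the set of coordinates which hold the constant terms of $\tilde z$. By property 1 and the assumption on edges in direction $r$, the vectors $G^k$ differ pairwise by at least $\delta_r$ in each of these coordinates. By property 3, their images under $F$ differ pairwise by at most $C_r\eta$. Lemma 14 provides $k$ and $H$, and we set

$$(w_{r-1},z_{r-1})=G^k+\epsilon_rH.$$

Property 1 is inherited. So is property 2 for $c>r$, and for $c=r$ it is the lower bound on $H_j$, $j\in I$. Since $\epsilon_r^2=0$, the numbers $\langle\Delta_{Q'}(w_{r-1}z_{r-1}^\nu)\rangle_{r-1}$ are exactly the components of $F'(G^k)H$. This gives property 3 and completes the construction.

Let $\omega$ and $\zeta$ be the constant terms of $w_0$ and $z_0$, and let $\zeta_c$ be the coefficient of $\epsilon_c$ in $z_0$. All monomials of degree greater than $d$ vanish in $\mathcal R_0$. Hence

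$$w_0\,(z_0-\zeta)^d=d!\;\omega\,\zeta_1\cdots\zeta_d\;\epsilon_1\cdots\epsilon_d.$$

Expand the left-hand side by the binomial theorem, and use $|\zeta|\le1$ and property 3. Together with properties 1 and 2, this yields

$$d!\;\delta_1\cdots\delta_d\,\min_V|w|\le2^dC_0\,\eta.$$

As $\eta$ was an arbitrary positive upper bound, the lemma follows. $\square$
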